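# Moment Functions Generated by Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-margin classification in $L^p$, for even $p$, has a kernel trick in which $p$-variate moment functions stand in for kernels. Such functions can be manufactured by inserting an ordinary kernel into a suitable formula. We ask which continuous formulas produce a moment function from *every* kernel, a question answered for $p=2$ by Schoenberg's theorem. We show that, for every even $p$, they are exactly the formulas obtained from a function of independent Gaussian processes whose covariances are the powers of the kernel. We then use this description to prove that, for $p\ge4$, there is no test for such formulas: the property is undecidable, even for rational polynomials of a fixed degree.

## 1 Introduction

Much of the convenience of kernel methods comes from rules that turn old kernels into new ones, and the rules acting entrywise are completely known. By a theorem of Schoenberg [23], a continuous function $F$ carries every kernel with unit diagonal to a kernel if and only if $F(t)=\sum a_nt^n$ with all $a_n\ge0$. This gives a representation, since it says that $F(k(x,y))=E\,f(G(x))f(G(y))$ for some function $f$ and a Gaussian process $G$ with covariance $k$ (cf. [4]). It also gives a test: one inspects the signs of the coefficients.

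Der and Lee [6] showed that maximum-margin classifiers in $L^p$, for even $p$, see a feature map $\Phi$ only through its moment function $\int\Phi(x_1)\cdots\Phi(x_p)\,d\mu$. They built examples out of kernels by taking $\Phi=f(G)$. For instance, $\exp\sum_{i,j}k(x_i,x_j)$ is a moment function whatever the kernel $k$. We call a formula with this property an *admissible recipe*. What are all the admissible recipes, and can one recognize them?

Moment functions have since been studied under the names of tensor kernels [22] and multidimensional kernels [3], and Reznick [20] had earlier connected embeddings in $L^p$ with the moment problem. These works concern particular families or a given tensor. Extensions of Schoenberg's theorem treat kernels depending on additional points [15], and entrywise transforms of moment sequences [2]. To our knowledge, the passage from kernels to moments of higher order has not been classified.

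This paper answers both questions. The representation survives: every admissible recipe comes from a function of Gaussian processes, although for $p\ge4$ the covariances $k,k^2,k^3,\dots$ are all needed. The test does not survive. Our main result is that, for each even $p\ge4$, admissibility is undecidable for polynomial recipes of some fixed degree. Der and Lee asked for a Mercer-type characterization of moment functions, and this shows that none can be effective on the class of recipes.

The representation is closest to Kallenberg's description of rotation-invariant random functionals [11]. Here, however, no invariant random field is given. Only moments of order $p$ are invariant, and the feature maps on different finite sets need not be related. One step of our proof is a graded version of a theorem of Herry, Malicet and Poly [9] on limits of Gaussian polynomials.

Undecidability is known for several classes of *inequalities* required to hold in all dimensions [1, 5, 8]. Ours is a *membership* problem, so every moment must be written down before one knows whether a feature map exists. Membership problems are known to be undecidable for quantum correlations [7] and for moments of measures on the integer lattice [25]. Our features are real-valued and unconstrained, and the integers enter as multiplicities of singular values.

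Section 2 collects the Gaussian tools. Section 3 proves the representation, interprets certain coefficients of a polynomial recipe as traces, and then constructs recipes that encode Diophantine equations. Section 4 lists some remaining questions.

## 2 Moment Functions and Gaussian Chaos

Throughout, $p\ge2$ is an even integer and $\mathbb N=\{0,1,\dots\}$. A *kernel* is a real symmetric positive semidefinite function $k$ with $k(x,x)>0$. We put $r(x)=k(x,x)^{1/2}$ and $\rho(x,y)=k(x,y)/(r(x)r(y))$.

**Definition 1.** *A function $M:\mathcal M^p\to\mathbb R$ is a moment function if $M(x_1,\dots,x_p)=\int\prod_i\Phi(x_i)\,d\mu$ for some measure $\mu$ and some map $\Phi:\mathcal M\to L^p(\mu)$. A recipe is a continuous real function $F$ on the positive semidefinite $p\times p$ matrices with positive diagonal. It is admissible if*
$$F[k](x_1,\dots,x_p)=F\big((k(x_i,x_j))_{i,j}\big)$$
*is a moment function for every kernel $k$ on a finite set.*

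Admissible recipes form a convex cone, as one sees by taking disjoint unions of measure spaces.

The powers of $\rho$ are kernels, so there are independent centred Gaussian processes $Z_{n,j}$, for $n,j\ge1$, with
$$E\,Z_{n,j}(x)Z_{n,j}(y)=\rho(x,y)^n .$$
We call $Z=(Z_{n,j})$ the *tower* of $k$, and $n$ the *level*. Each $Z(x)$ has the standard Gaussian product law $\gamma$ on arrays $z=(z_{n,j})$.

A $p\times p$ correlation matrix $R$ is a kernel on $p$ points. Writing $Z^1,\dots,Z^p$ for its tower, we set
$$\Lambda_R(g_1,\dots,g_p)=E\prod_i g_i(Z^i),\qquad g_i\in L^p(\gamma).$$
Hölder's inequality bounds its absolute value by $\prod_i\|g_i\|_p$.

For a finitely supported multi-index $\alpha=(\alpha_{n,j})$, let $H_\alpha$ be the corresponding product of monic Hermite polynomials. Its *degree* is $\sum\alpha_{n,j}$ and its *weight* is $|\alpha|=\sum n\alpha_{n,j}$. The chaos of order $d$ is the closed span of the $H_\alpha$ of degree $d$. Every $g\in L^2(\gamma)$ has an expansion
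$$g=\sum_\alpha \hat g_\alpha H_\alpha/\alpha!,\qquad \|g\|_2^2=\sum_\alpha\hat g_\alpha^2/\alpha!,$$
and $g^{(d)}$ will denote the part of weight $d$. For polynomials $g_i$, Wick's formula [10] reads
$$\Lambda_R(g_1,\dots,g_p)=\sum_{(\beta_{ij})}\ \prod_i(\hat g_i)_{\beta_i}\prod_{i<j}\frac{R_{ij}^{|\beta_{ij}|}}{\beta_{ij}!},\qquad \beta_i=\sum_{j\ne i}\beta_{ij}. \tag{1}$$
The sum is over assignments of a multi-index $\beta_{ij}=\beta_{ji}$ to each pair. By density of polynomials, $\Lambda_R(g_1,\dots,g_p)$ is jointly continuous in $R$ and the $g_i\in L^p(\gamma)$.

For $0<t<1$ put $U_tg=\sum_d t^dg^{(d)}$. By Mehler's formula,
$$U_tg(z)=E\,g\big((t^nz_{n,j}+\sqrt{1-t^{2n}}\,Y_{n,j})_{n,j}\big),\qquad Y\sim\gamma. \tag{2}$$
On functions of the first level, weight equals degree and $U_t$ is the Ornstein–Uhlenbeck operator. We shall use two standard results.

**Theorem 1.** [10, 16] *(Hypercontractivity) Let $s\ge2$. If $g\in L^s(\gamma)$ depends only on the first level, then $\|U_tg\|_{s'}\le\|g\|_s$ for $s'=1+(s-1)/t^2$. If $g$ lies in the sum of the chaoses of order at most $d$, then $\|g\|_s\le(s-1)^{d/2}\|g\|_2$.*

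Write $I_n(\varphi)$ for the multiple Wiener–Itô integral of a symmetric $n$-tensor, and $\varphi\otimes_a\varphi$ for the contraction over $a$ indices.

**Theorem 2.** [18, 19; see 17, Chapters 5–6] *Let $Y^N=(I_{n_1}(\varphi_1^N),\dots,I_{n_s}(\varphi_s^N))$, with fixed orders $n_i\ge1$. Suppose that the covariance matrices of $Y^N$ converge, and that $\|\varphi_i^N\otimes_a\varphi_i^N\|\to0$ whenever $0<a<n_i$. Then $Y^N$ converges in law to the centred Gaussian vector with the limiting covariance.*

**Examples:** Consider feature maps $\Phi(x)=f_{r(x)}(Z(x))$, and abbreviate $k_{ij}=k(x_i,x_j)$.

1. The choice $f_r=rz_{1,1}$ gives the Gaussian recipe of [6], the sum of $\prod k_{ij}$ over the pairings of $\{1,\dots,p\}$.
2. The choice $f_r=\exp(\sqrt2\,rz_{1,1})$ gives their log-normal recipe $\exp\sum_{i,j}k_{ij}$.
3. The choice $f_r=1+r^nz_{n,1}$ gives the sum of $\prod k_{ij}^n$ over all partial pairings.

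## 3 Admissible Recipes

We first show that these examples are typical. A random projection approximates any admissible recipe by mixtures of recipes coming from functions of the first level. The work lies in passing to the limit.

### 3.1 Limits of Gaussian Feature Maps

Limits in law of Gaussian polynomials of bounded degree are again Gaussian polynomials [9]. We need to follow such a limit at several correlated points at once, and this is where the higher levels appear. The idea of decomposing a polynomial into asymptotically Gaussian factors is that of [9]. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

**Lemma 1.** *For each $r$ in a countable set, let $(h_r^N)_N$ be a bounded sequence in $L^2(\gamma)$ of functions of the first level, with*
$$\lim_{d\to\infty}\ \limsup_{N\to\infty}\ \Big\|\sum_{a>d}(h_r^N)^{(a)}\Big\|_2=0. \tag{3}$$
*Then there are $g_r\in L^2(\gamma)$ such that, for every correlation matrix $R$ and all $r_1,\dots,r_p$, the vector $(h^N_{r_i}(Z^i))_i$ converges in law along $\mathcal U$ to $(g_{r_i}(Z^i))_i$.*

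*Proof.* Let $\mathcal L$ be the Hilbert space of bounded sequences in $L^2(\gamma)$, with inner product $\lim_{\mathcal U}\langle u^N,v^N\rangle$, modulo null sequences. Let $\mathcal H_d$ be the closed subspace given by sequences in the $d$-th chaos of the first level, and put $\mathcal H_{\le d}=\mathcal H_0\oplus\dots\oplus\mathcal H_d$. By Theorem 1, termwise multiplication is a continuous map $\mathcal H_{\le a}\times\mathcal H_{\le b}\to\mathcal H_{\le a+b}$.

For $n\ge1$, let $\mathcal E_n$ consist of the elements of $\mathcal H_n$ orthogonal to all products $uv$ with $u\in\mathcal H_a$, $v\in\mathcal H_{n-a}$ and $0<a<n$. These products, together with $\mathcal E_n$ and $\mathcal H_{\le n-1}$, span a dense subspace of $\mathcal H_{\le n}$. Give the elements of $\mathcal E_a$ weight $a$. By induction, the polynomials of weight at most $n$ in such elements are dense in $\mathcal H_{\le n}$.

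By (3), each $h_r=(h_r^N)_N$ is therefore a limit of polynomials in elements of the spaces $\mathcal E_n$. Only countably many elements are involved. After orthonormalizing them, we have finite or countable orthonormal families $(e_{n,j})_j$ in $\mathcal E_n$, and polynomials $P_{r,m}$, with
$$P_{r,m}(e)\to h_r\quad\text{in }\mathcal L\text{ as }m\to\infty. \tag{4}$$

Let $(I_n(\varphi^N))_N$ represent an element of $\mathcal E_n$, and let $0<a<n$. For symmetric tensors $\psi,\chi$,
$$E\,I_n(\varphi)I_a(\psi)I_{n-a}(\chi)=n!\,\langle\varphi,\psi\otimes\chi\rangle .$$
Choose unit tensors $\psi^N,\chi^N$ nearly maximizing the right side for $\varphi=\varphi^N$. The definition of $\mathcal E_n$ then shows that the norm of $\varphi^N$, as an operator $\ell_2^{\otimes a}\to\ell_2^{\otimes(n-a)}$, tends to zero along $\mathcal U$. Hence so does $\|\varphi^N\otimes_a\varphi^N\|\le\|\varphi^N\|_{\rm op}\|\varphi^N\|$.

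Now let $R$ be the Gram matrix of unit vectors $y_1,\dots,y_p\in\mathbb R^p$. Realize the first level as $Z^i_{1,j}=G(\delta_j\otimes y_i)$, with $G$ an isonormal process on $\ell_2\otimes\mathbb R^p$. The value of $I_n(\varphi^N)$ at $Z^i$ is the multiple integral of $\varphi^N\otimes y_i^{\otimes n}$, which has the same contraction norms as $\varphi^N$. Moreover,
$$\lim_{\mathcal U}E\,e^N_{n,j}(Z^i)\,e^N_{n',j'}(Z^{i'})=\delta_{nn'}\delta_{jj'}R_{ii'}^{\,n}.$$
By Theorem 2, every finite subfamily of $(e^N_{n,j}(Z^i))$ converges in law along $\mathcal U$ to the corresponding subfamily of $(Z^i_{n,j})$. The theorem applies along $\mathcal U$ because a failure would yield an ordinary subsequence contradicting it. All moments converge too, by Theorem 1.

In particular, $\|P(e)\|_{\mathcal L}=\|P\|_{L^2(\gamma)}$ for every polynomial $P$ in the variables concerned. By (4), $P_{r,m}$ converges in $L^2(\gamma)$ to some $g_r$. For each $m$, the vector $(P_{r_i,m}(e^N)(Z^i))_i$ converges in law along $\mathcal U$ to $(P_{r_i,m}(Z^i))_i$. Testing against bounded Lipschitz functions and letting $m\to\infty$ gives the assertion. ∎

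### 3.2 Form of a Recipe: A Representation Theorem

Let $\omega$ be uniformly distributed on $[0,1]$ and independent of the tower.

**Theorem 3.** *A recipe $F$ is admissible if and only if there is a continuous map $r\mapsto f_r$ from $(0,\infty)$ to $L^p(d\omega\otimes\gamma)$ such that, for every kernel $k$,*
$$F[k](x_1,\dots,x_p)=E\prod_{i=1}^p f_{r(x_i)}(\omega,Z(x_i)). \tag{5}$$

*Proof.* Formula (5) exhibits a feature map, so only necessity requires proof. Write $F(\mathbf r;R)=F((r_ir_jR_{ij}))$, and let $\mathbf 1$ be the all-ones matrix. For rational $t\in(0,1)$, let $R_{l,t}$ be the Gram matrix of $l$ copies of one unit vector and $p-l$ copies of another, the two having inner product $t$. Fix a countable dense set $\mathcal R$ of correlation matrices containing all the $R_{l,t}$. Let $T$ be the positive rationals, and choose $w_r>0$ with
$$\sum_{r\in T}w_rF(r,\dots,r;\mathbf 1)\le1 .$$

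Let $\mathcal G$ be the Polish space of families $g=(g_r)_{r\in T}$ in $L^p(\gamma)$ with $w_r\|g_r\|_p^p\le1$ for all $r$. The map
$$\Theta(g)=\big(\Lambda_R(g_{r_1},\dots,g_{r_p})\big)_{\mathbf r\in T^p,\ R\in\mathcal R}$$
is continuous, with values in a countable product of compact intervals. Let $\mathcal G_1\subset\mathcal G$ consist of the families depending only on the first level. The closure $\mathcal K$ of $\Theta(\mathcal G_1)$ is compact and metrizable.

*Step 1: $F$ is the barycentre of a probability measure $\nu$ on $\mathcal K$.* Take finite sets $T_N\uparrow T$ and a finite $1/N$-net $A_N$ of the unit sphere of $\mathbb R^N$. Let $a_N(z)\in A_N$ be a measurably chosen point within $1/N$ of the direction of $(z_{1,1},\dots,z_{1,N})$. Apply admissibility to the Euclidean kernel on $\{ra:r\in T_N,\ a\in A_N\}$. This gives a feature map $\Phi$ into some $L^p(\Omega,\mu)$. For $\zeta\in\Omega$ put
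$$h_r^\zeta(z)=\Phi(ra_N(z))(\zeta)\quad(r\in T_N),\qquad h_r^\zeta=0\quad(r\notin T_N),$$
and let $s(\zeta)=\sum_rw_r\|h_r^\zeta\|_p^p$. The choice of the $w_r$ gives $\int s\,d\mu\le1$.

Push the measure $s\,d\mu$ forward by $\zeta\mapsto\Theta(s(\zeta)^{-1/p}h^\zeta)$, and place any missing mass at $\Theta(0)=0$. We obtain a probability measure $\nu_N$ on $\mathcal K$. For $\mathbf r\in T_N^p$, homogeneity gives
$$\int\theta(\mathbf r;R)\,d\nu_N(\theta)=\int\Lambda_R(h^\zeta_{r_1},\dots,h^\zeta_{r_p})\,d\mu(\zeta)=E\,F(\mathbf r;R^N),$$
where $R^N_{ij}=\langle a_N(Z^i),a_N(Z^j)\rangle$. By the law of large numbers, $R^N\to R$ almost surely, so the right side tends to $F(\mathbf r;R)$. Any weak limit point $\nu$ of $(\nu_N)$ will do.

*Step 2: almost every point of $\mathcal K$ inherits some continuity from $F$.* Define
$$\Delta_{r,t}(\theta)=\sum_{l=0}^p(-1)^l\binom pl\,\theta(r,\dots,r;R_{l,t}).$$
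For $\theta=\Theta(g)$ this equals $E(g_r(Z)-g_r(Z'))^p$, where $Z,Z'$ is the tower at two points with correlation $t$. Hence $\Delta_{r,t}\ge0$ on $\mathcal K$. By Step 1 and the continuity of $F$, we have $\int\Delta_{r,t}\,d\nu\to0$ as $t\to1$. Therefore $\nu$-almost every $\theta$ satisfies
$$\inf_t\Delta_{r,t}(\theta)=0\quad\text{for all }r\in T. \tag{6}$$

*Step 3: every $\theta\in\mathcal K$ satisfying (6) lies in $\Theta(\mathcal G)$.* Let $\Theta(h^N)\to\theta$ with $h^N\in\mathcal G_1$. Given $r$ and $\epsilon>0$, choose $t$ with $\Delta_{r,t}(\theta)<\epsilon^p$. By (2) and Jensen's inequality,
$$\|h_r^N-U_th_r^N\|_p<\epsilon\quad\text{for large }N.$$
By Theorem 1, the functions $U_th_r^N$ are bounded in $L^{p'}$ for some $p'>p$. Since $\epsilon$ is arbitrary, the sequence $|h_r^N|^p$ is uniformly integrable. Also, for large $N$, the norm in (3) is at most $\epsilon+t^d\|h_r^N\|_2$. Thus Lemma 1 applies and supplies functions $g_r$.

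The products $\prod_ih^N_{r_i}(Z^i)$ are uniformly integrable, being dominated by $\frac1p\sum_i|h^N_{r_i}(Z^i)|^p$. Convergence in law now gives $g\in\mathcal G$ and $\Theta(g)=\theta$.

*Step 4: assembling the feature map.* By the Jankov–von Neumann theorem [12], a continuous map between Polish spaces has a universally measurable right inverse on its image. So $\nu$ is the image under $\Theta$ of a Borel probability measure on $\mathcal G$. That measure is the law of a Borel map $\omega\mapsto g^\omega$ on $[0,1]$. Identify $L^p([0,1];L^p(\gamma))$ with $L^p(d\omega\otimes\gamma)$, and put $f_r(\omega,\cdot)=g_r^\omega$. Then (5) holds for $\mathbf r\in T^p$ and $R\in\mathcal R$. In particular,
$$\|f_r-f_{r'}\|_p^p=\sum_{l=0}^p(-1)^l\binom pl F(\underbrace{r,\dots,r}_{l},r',\dots,r';\mathbf 1).$$
The right side is continuous on $(0,\infty)^2$ and vanishes on the diagonal. Hence $r\mapsto f_r$ extends continuously to $(0,\infty)$, and (5) follows in general by continuity. ∎

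*Remark:* For $p=2$ and kernels with unit diagonal, (5) reads $F=\sum_d\|f_1^{(d)}\|_2^2\,k_{12}^d$, which is Schoenberg's expansion.

### 3.3 Coefficients of Polynomial Recipes

From now on $p\ge4$. Call a recipe *polynomial* if it is a polynomial in the entries $k_{ij}$ with $i<j$. For $a,b,c\in\mathbb N$, let $\kappa_a(b,c)$ denote the coefficient of the monomial
$$k_{12}^a\,k_{23}^b\,k_{34}^a\,k_{14}^c .$$

Suppose that $F$ is admissible, and let $f=f_1$ be as in Theorem 3, with Hermite coefficients $\hat f_\alpha(\omega)$. Let $\mathcal F_a$ be the $\ell_2$ space over the multi-indices of weight $a$. Define $C_{ab}(\omega):\mathcal F_b\to\mathcal F_a$ and $P_{ab}(\omega):\mathcal F_a\to\mathcal F_a$ by
$$C_{ab}(\alpha,\beta)=\frac{\hat f_{\alpha+\beta}}{\sqrt{\alpha!\,\beta!}},\qquad P_{ab}=C_{ab}C_{ab}^* .$$
The binomial theorem gives $\|C_{ab}\|_{HS}^2\le2^{a+b}\|f^{(a+b)}(\omega,\cdot)\|_2^2$, so $C_{ab}$ is Hilbert–Schmidt. Two features will matter. First, $C_{ba}=C_{ab}^*$. Second, $C_{a0}$ has rank at most one, because $\mathcal F_0=\mathbb R$. Let $\eta$ be the positive measure $\hat f_0^{\,p-4}\,d\omega$, which is simply $d\omega$ when $p=4$.

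**Lemma 2.** *For an admissible polynomial recipe,*
$$\kappa_a(b,c)=\int\operatorname{tr}(P_{ab}P_{ac})\,d\eta. \tag{7}$$

*Proof.* The tower of $t^2R+(1-t^2)I$ arises from that of $R$ by adding independent noise at each of the $p$ points, as in (2). Hence
$$F(t^2R+(1-t^2)I)=\int\Lambda_R(U_tf,\dots,U_tf)\,d\omega .$$
For $t<(p-1)^{-1/2}$, the series $\sum t^df^{(d)}$ converges absolutely in $L^p(d\omega\otimes\gamma)$, by Theorem 1. Comparing powers of $t$, the homogeneous part of $F$ of degree $m$ is
$$\sum_{d_1+\dots+d_p=2m}\int\Lambda_R(f^{(d_1)},\dots,f^{(d_p)})\,d\omega. \tag{8}$$

Take $m=2a+b+c$, and first retain only finitely many Hermite terms of $f$. In (1), our monomial arises when $\beta_{12}$ and $\beta_{34}$ have weight $a$, $\beta_{23}$ has weight $b$, $\beta_{14}$ has weight $c$, and all other $\beta_{ij}$ vanish. Summing over $\beta_{23}$ gives $P_{ab}(\beta_{12},\beta_{34})$, and summing over $\beta_{14}$ gives $P_{ac}(\beta_{34},\beta_{12})$. The other $p-4$ points contribute $\hat f_0^{\,p-4}$. This proves (7) for the truncation.

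As the truncation is removed, each $f^{(d)}$ converges in $L^p(d\omega\otimes\gamma)$, by Theorem 1 and dominated convergence. Each $C_{ab}$ converges in the $L^p$ space of Hilbert–Schmidt-valued functions. The polynomials (8) thus converge on the correlation matrices. These have nonempty interior in the off-diagonal coordinates, so the coefficients converge as well. ∎

In contrast with the case $p=2$, no level of the tower is redundant.

**Corollary 1.** *Let $p\ge4$ and $n\ge1$. Every representation (5) of the recipe in Example 3 involves level $n$.*

*Proof.* Here $\kappa_a(b,b)=0$ for $a,b\ge1$, so these $C_{ab}$ vanish $\eta$-almost everywhere. Hence so does every $\hat f_\alpha$ of degree at least two. But $\kappa_n(0,0)=1$, so some coefficient of weight $n$ is nonzero on a set of positive $\eta$-measure. It must be the coefficient of some $z_{n,j}$. ∎

**Example:** For $p=4$, consider
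$$F=A\,(k_{12}^2k_{34}^2+k_{13}^2k_{24}^2+k_{14}^2k_{23}^2)+B\,(k_{12}k_{23}k_{34}k_{14}+k_{12}k_{24}k_{34}k_{13}+k_{13}k_{23}k_{24}k_{14}).$$
This recipe is admissible exactly when $0\le B\le4A$. Necessity follows from $B=\int\operatorname{tr}C_{11}^4\,d\eta$, $A=\int\|C_{20}\|^4\,d\eta$ and $\|C_{11}\|_{HS}^2\le2\|C_{20}\|^2$. The two extreme rays come from $r^2z_{2,1}$ and $r^2(z_{1,1}^2-1)/\sqrt2$.

For $A=0$ and $B=1$, the quartic form in the training program of [6] is $3\operatorname{tr}(\sum_i\lambda_iy_i\,x_ix_i^{T})^4$, where the vectors $x_i$ have Gram matrix $k$. This is convex in $\lambda$. Convexity of the program for every kernel is therefore strictly weaker than admissibility.

### 3.4 Construction of Recipes from Diophantine Equations

By Lemma 2, the coefficients of a recipe can force linear relations among the operators $P_{ab}$ with a common first index. Since $P_{ab}$ and $P_{ba}$ have the same nonzero spectrum, such relations propagate along a graph, a mechanism familiar from Hilbert-space representations of graphs [13]. We use it to dictate the multiplicities of infinitely many singular values by finitely many rational numbers. The recipe will be admissible exactly when none of these multiplicities is negative.

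A *formal spectrum* is a formal sum $\xi=\sum_{\lambda>0}m_\lambda[\lambda]$ with integer coefficients, having finitely many nonzero terms with $\lambda>\epsilon$ for each $\epsilon>0$. Under $[\lambda][\lambda']=[\lambda\lambda']$ these form a commutative ring. It has no zero divisors, because the terms with largest $\lambda$ multiply. We write $\xi\ge0$ if all $m_\lambda\ge0$. The nonzero singular values of a compact operator $C$ define a formal spectrum $\operatorname{sp}C\ge0$.

The source of undecidability is the solution of Hilbert's tenth problem.

**Theorem 4.** [14] *For every recursively enumerable set $W\subset\mathbb N$ there is a polynomial $D\in\mathbb Z[n_0,\dots,n_m]$ such that $s\in W$ if and only if $D(s,n_1,\dots,n_m)=0$ for some $n_1,\dots,n_m\in\mathbb N$.*

We pass to a generating function, as is customary for rational series (cf. [21]). Let $\pi_0=2,\pi_1,\dots,\pi_m$ be distinct primes, and put $\lambda_{\mathbf n}=\prod_i\pi_i^{-n_i}$ for $\mathbf n\in\mathbb N^{m+1}$. For $q>0$ define
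$$\Sigma_q=\sum_{\mathbf n}D(\mathbf n)^2[\lambda_{\mathbf n}]-[q]\sum_{\mathbf n:\,n_0=0}[\lambda_{\mathbf n}].$$
The $\lambda_{\mathbf n}$ are distinct. When $q=2^{-s}$, the coefficient of $[\lambda_{\mathbf n}]$ is $D(\mathbf n)^2-1$ if $n_0=s$, and $D(\mathbf n)^2$ otherwise. Thus
$$\Sigma_{2^{-s}}\ge0\iff s\notin W. \tag{9}$$

Let $Q=\prod_i([1]-[1/\pi_i])^{e}$, with $e$ a positive integer exceeding $2\deg D$. Since $(1-t)^{j+1}\sum_nn^jt^n$ is a polynomial, we have $Q\Sigma_q=B_0-[q]B_1$, where $B_0$ and $B_1\ne0$ are finite sums independent of $q$.

Consider the equation $Q\xi_2=(B_0-[q]B_1)\xi_1$ in two unknown formal spectra. Move its negative terms to the opposite side, and repeat each term according to its coefficient. It takes the form
$$\sum_{u\in L}[q_u]\,\xi_{o(u)}=\sum_{u\in L'}[q_u]\,\xi_{o(u)}. \tag{10}$$
Here $L,L'$ are disjoint nonempty finite sets, and $o:L\cup L'\to\{1,2\}$ is onto. None of these depends on $q$. Each $q_u$ is either a fixed positive rational or a fixed positive rational multiple of $q$. Cancelling $Q$, we see that
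$$(10)\text{ holds}\iff\xi_2=\Sigma_q\,\xi_1. \tag{11}$$

For $l\ge1$, put $\tau_l(1)=1$, and let $\tau_l(2)$ be the result of substituting $\lambda^l$ for each $[\lambda]$ in $\Sigma_q$. The series converges absolutely. The identity $Q\Sigma_q=B_0-[q]B_1$ expresses $\tau_l(2)$ as an explicit polynomial in $q$ with rational coefficients. By (11), we may define
$$\sigma_l=\sum_{u\in L}q_u^l\,\tau_l(o(u))=\sum_{u\in L'}q_u^l\,\tau_l(o(u)). \tag{12}$$

**The graph.** Form a graph $\Gamma$ whose vertices are distinct positive integers. It consists of two *sources* $1$ and $2$, the elements of $L\cup L'$, and a *chain* $v_0,v_1,\dots,v_p$ with consecutive vertices adjacent. Each $u\in L\cup L'$ is joined to $o(u)$ and to $v(u)$, where $v(u)=v_0$ on $L$ and $v(u)=v_p$ on $L'$.

An *excursion* is a walk which starts in $L\cup L'$, steps into the chain, and stops on first leaving it. We give each closed walk of length $l$, with $2\le l\le p$, a *value*:

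1. If the walk stays in the chain, its value is $\sigma_l$.
2. If one of its excursions has distinct endpoints, its value is $0$.
3. Otherwise, all the vertices of $L\cup L'$ that it visits have the same source $o$. Its value is $\tau_l(o)$, multiplied by $q_u^h$ for each excursion of $h$ steps from a vertex $u$.

Closed walks are read cyclically, so values are unchanged by rotation and reversal. The walk of length zero at vertex $1$ has value $1$.

**The recipe.** A *diagram* is a loopless multigraph on $\{1,\dots,p\}$ with edges labelled by vertices of $\Gamma$, subject to the following condition. Each point meets no edge, or a single edge labelled $1$, or exactly two edges whose labels are adjacent in $\Gamma$. Parallel edges are unordered.

Apart from isolated points, every component of a diagram is a cycle or a path. Its successive labels trace a closed walk in $\Gamma$, which for a path begins and ends at $1$. The value of the diagram is the product of the values of these walks. Define
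$$F_q=\sum_{\text{diagrams}}\ \text{value}\ \cdot\prod_{\text{edges }ij}k_{ij}^{\,\text{label}}. \tag{13}$$
This is a polynomial in $q$ and the $k_{ij}$. Its coefficients are rational and can be computed from $D$.

### 3.5 Undecidability of Admissibility

**Lemma 3.** *The recipe $F_q$ is admissible if and only if $\Sigma_q\ge0$.*

*Proof.* Suppose first that $\Sigma_q\ge0$. Let $X_1$ be the identity on $E_1=\mathbb R$, and let $X_2$ be a positive injective diagonal operator on a Hilbert space $E_2$ with $\operatorname{sp}X_2=\Sigma_q$. Then $\operatorname{tr}X_o^l=\tau_l(o)$.

By (11), the direct sums of the operators $q_uX_{o(u)}$ over $L$ and over $L'$ are unitarily equivalent to one operator $S$, acting on a space $E$. So $\operatorname{tr}S^l=\sigma_l$, and there are isometries $J_u:E_{o(u)}\to E$ with
$$SJ_u=q_uJ_uX_{o(u)}.$$
Their ranges are mutually orthogonal within $L$, and also within $L'$. Put $E_u=E_{o(u)}$ and $E_{v_j}=E$. Attach to the edges of $\Gamma$ the Hilbert–Schmidt operators $A_{ab}:E_b\to E_a$ given by
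$$A_{u,o(u)}=X_{o(u)},\qquad A_{v(u),u}=SJ_u,\qquad A_{v_j,v_{j+1}}=S,\qquad A_{ba}=A_{ab}^* .$$

An excursion between $L$ and $L'$ needs at least $p+2$ steps. Hence an excursion of $h\le p$ steps from $u$ to $u'$ has both ends on the same side, and the product of the operators along it is
$$J_u^*S^hJ_{u'}=\delta_{uu'}\,q_u^hX_{o(u)}^h .$$
It follows that the trace of the product along any closed walk of length between $2$ and $p$ equals the value of that walk.

Choose an orthonormal basis in each $E_a$, and set
$$f(z)=1+z_{1,1}+\sum_{\{a,b\}\in\Gamma}\ \sum_{j,j'}A_{ab}(j,j')\,z_{a,j}\,z_{b,j'},$$
where the outer sum is over edges. The series converges in $L^2(\gamma)$, and hence in $L^p(\gamma)$ by Theorem 1.

Apply (1) to its finite truncations. Since $\Gamma$ has no loops, every contributing $\beta_{ij}$ has $\beta_{ij}!=1$. Grouping the terms by the levels that they use gives exactly the diagrams. Summing over basis indices gives the trace along each component; for a path this uses $\dim E_1=1$. In the limit, $\Lambda_R(f,\dots,f)=F_q(R)$.

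Finally, take $f_r=\sum_dr^df^{(d)}$, a finite sum. An edge $ij$ with label $a$ acquires the factor $(r_ir_j)^a$. So (5) holds and $F_q$ is admissible.

Conversely, suppose that $F_q$ is admissible. We read some coefficients from (13). If $b,c$ are neighbours of $a$ in $\Gamma$, just one diagram contributes to $\kappa_a(b,c)$, since no point meets more than two edges. This coefficient is therefore the value of the closed walk $(a,b,a,c)$. Similarly, $\kappa_1(0,0)=1$, and $\kappa_1(0,u)=\kappa_1(u,0)=\tau_2(1)=1$ when $o(u)=1$. Counting $0$ as an extra neighbour of $1$, we obtain the following values, symmetric in $b,c$.

| Vertex $a$ | Coefficients $\kappa_a(b,c)$ for its neighbours |
|---|---|
| a source $o$ | all equal to $\tau_4(o)$ |
| $u\in L\cup L'$, with $o=o(u)$, $v=v(u)$ | $\kappa_u(o,o)=\tau_4(o)$, $\ \kappa_u(o,v)=q_u^2\tau_4(o)$, $\ \kappa_u(v,v)=q_u^4\tau_4(o)$ |
| an end $v$ of the chain, with chain neighbour $v'$ | $\kappa_v(u,u')=\delta_{uu'}q_u^4\tau_4(o(u))$, $\ \kappa_v(u,v')=q_u^4\tau_4(o(u))$, $\ \kappa_v(v',v')=\sigma_4$ |
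| an interior vertex of the chain | all equal to $\sigma_4$ |

For real numbers $t_b$, Lemma 2 gives
$$\int\Big\|\sum_bt_bP_{ab}\Big\|_{HS}^2\,d\eta=\sum_{b,c}t_bt_c\,\kappa_a(b,c).$$
Also, positive operators satisfy $\operatorname{tr}(PP')\ge0$, with equality only if $PP'=0$. The four rows of the table thus yield, $\eta$-almost everywhere:

i) For each source $o$, the operators $P_{ob}$ coincide over all its neighbours $b$.

ii) $P_{u,v(u)}=q_u^2P_{u,o(u)}$ for each $u\in L\cup L'$.

iii) At each end $v$ of the chain, the $P_{vu}$ with $v(u)=v$ have orthogonal ranges and sum to $P_{vv'}$.

iv) $P_{v_j,v_{j-1}}=P_{v_j,v_{j+1}}$ for $0<j<p$.

For the sum in iii), the integrated squared error is $\sigma_4-2\sigma_4+\sigma_4=0$, by (12).

Since $\kappa_1(0,0)=1$, we can fix an $\omega$ at which these relations hold and $C_{10}\ne0$. This operator has rank one, so $\operatorname{sp}C_{10}=[\lambda]$ for some $\lambda>0$.

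Recall that $\operatorname{sp}C_{ab}$ is determined by $P_{ab}$ and equals $\operatorname{sp}C_{ba}$. By i), all edges at a source $o$ carry the same spectrum $\xi_o\ge0$, and $\xi_1=[\lambda]$. By ii), the edge $\{u,v(u)\}$ carries $[q_u]\xi_{o(u)}$. By iii), the first and last edges of the chain carry the two sides of (10), and by iv) these are equal. Now (11) gives $\xi_2=[\lambda]\Sigma_q$, whence $\Sigma_q\ge0$. ∎

**Theorem 5.** *For every even $p\ge4$ there is an integer $d$ such that the polynomial recipes of degree at most $d$ have the following properties.*

*i) No algorithm decides whether such a recipe with rational coefficients is admissible. More precisely, the inadmissible ones form a many-one complete recursively enumerable set.*

*ii) The cone of admissible ones is not semialgebraic.*

*iii) For inadmissible rational recipes, no computable function of the recipe bounds the least $n$ such that the Euclidean kernel on $\mathbb R^n\setminus\{0\}$ fails to give a moment function.*

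*Proof.* Take $W$ to be the halting set, and let $d$ be the degree of (13) in the $k_{ij}$. By (9) and Lemma 3,
$$F_{2^{-s}}\text{ is admissible}\iff s\notin W. \tag{14}$$
This proves the hardness in i).

Next, for fixed $n$, it is decidable whether the Euclidean kernel gives a moment function on $\mathbb R^n\setminus\{0\}$. Indeed, $F[k]$ has degree at most $d$ in each coordinate of each argument. Lagrange interpolation therefore extends any feature map on the grid $\{1,\dots,d+1\}^n$ to the whole space. On a set of $N$ points, Carathéodory's theorem shows that the moment functions are the sums of $N^p+1$ tensors $y^{\otimes p}$ with $y\in\mathbb R^N$. This is a first-order condition over the reals, and so is decidable by Tarski's theorem [24].

Every kernel on a finite set is a Gram matrix. A search through $n=1,2,\dots$ therefore detects every inadmissible recipe, which completes i). A computable bound on $n$ would turn this search into a decision procedure, which proves iii).

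If the cone in ii) were semialgebraic, the set of $q>0$ for which $F_q$ is admissible would be a finite union of points and intervals. By (14), $W$ would then be finite or cofinite, which it is not. ∎

## 4 Discussion

The two halves of Schoenberg's theorem separate at order four. The Gaussian construction of Der and Lee, extended to functions of the whole tower, accounts for every continuous way of making moment functions from kernels. Yet the polynomial formulas that it produces cannot be recognized by any algorithm, nor described in large fixed degree by finitely many polynomial inequalities. A recipe may work in all dimensions up to an uncomputably large one and then fail. To obtain new moment functions it is therefore natural to start from $f$ in (5), and nothing is lost by doing so.

The degree in Theorem 5 is very large, and we have not tried to reduce it. The proof also relies on exact identities among coefficients, so it says nothing about approximate admissibility. Several questions remain. What is the first degree at which the admissible cone ceases to be semialgebraic? Which $f$ in (5) give recipes depending only on the distances between feature vectors? Finally, the example in Section 3.3 shows that the recipes giving a convex training program for every kernel form a larger cone. Does that cone have a representation of its own, and is membership in it decidable for $p=4$?
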